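# A lower bound for homogeneous effects in pooled nested case–control studies with many heterogeneous covariates

Claude

*Autonomous unpublished manuscript*

## Summary

Penalized partial likelihood for pooled nested case–control (NCC) studies has the oracle property when the number of covariates is fixed. We ask how much of this property survives when each cohort has $n$ cases, $m$ controls per case and $q$ covariates with cohort-specific effects, where $q/(nm)\to\alpha>0$. We prove that no estimator of a homogeneous effect has local minimax efficiency above an explicit number $e(\alpha)$. The bound holds conditionally on a standard Gaussian design, for any number of cohorts and any fixed bound on the heterogeneous effects. It also holds for independent matched sets with unknown, nearly Gaussian, exchangeable covariate laws, when the number of cohorts grows like a large power of $n$. The number $e(\alpha)$ is the limiting error of a message passing algorithm, although the bound applies to all estimators. It jumps to zero at a value of $q/n$ below $2\log(m+1)$, about 0.48 for one control, and beyond this point the oracle rate is unattainable. Up to the threshold, a projected score estimator attains the bound when the heterogeneous effects have norm at most $n^{-b}$, $b>1/2$, and the number of cohorts is a power of $n$. In that regime the constant and the threshold are exact as the power grows.

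*Keywords:* Approximate message passing; Conditional logistic regression; Heterogeneity; Minimax lower bound; Nested case–control sampling; Oracle property; Pooled studies.

## 1. Introduction

Pooling NCC studies is most rewarding for a risk factor whose effect is the same in all cohorts, because every case then informs one coefficient. Other covariates may need a separate coefficient in each cohort. Liu *and others* (2013) proposed a composite adaptive group lasso that tells the two kinds apart. With a fixed number of covariates, they showed that it estimates the effects as well as the partial likelihood fit of the true model.

Their ovarian cancer study suggests a harder regime. It has 23 covariates, and its smallest cohort has 41 cases. They note that cohort-specific estimates may be unavailable when covariates are numerous, and suggest other initial estimates. We ask what any procedure can achieve when the number of heterogeneous covariates is proportional to the number of cases per cohort, even if it is told which covariates these are.

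Later work on pooled studies allows a slowly growing dimension (Cheng *and others*, 2015) or sparse effects (Cai *and others*, 2022). With one control per case, the partial likelihood is a logistic likelihood. Under null effects its maximizer exists up to one covariate for every two cases (Cover, 1965; Candès and Sur, 2020). Root-$n$ inference in proportional dimension is possible under a Gaussian model for the covariates (Sur and Candès, 2019; Chen *and others*, 2024). Lower bounds with dense nuisance parameters have mostly concerned linear models with unknown design covariance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018; Lu, 2026). There, least squares retains the root-$n$ rate whenever the ratio of covariates to observations stays below one. For our problem, the best earlier bound that we know of is the parametric one, which caps the efficiency at $1-\alpha$.

In this article we replace $1-\alpha$ by a strictly smaller, discontinuous function $e(\alpha)$, for Gaussian and nearly Gaussian designs. The function is known from multiuser detection and coding (Tanaka, 2002; Rush *and others*, 2017). It describes the error of approximate message passing (AMP; Donoho *and others*, 2009), and its jump is usually interpreted as a computational barrier. Here the jump limits all statistical procedures.

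We also show that $e(\alpha)$ is attained for small heterogeneity and polynomially many cohorts. The estimator is a projected score of the type introduced by Waterman and Lindsay (1996) and developed by Bonhomme *and others* (2024). Its analysis requires showing that AMP is optimal among polynomials of bounded degree whose coefficients are arbitrary functions of the design. Montanari and Wein (2022) proved a related equivalence for rank-one matrix estimation by a different method.

Section 2 gives the model and the theorems. Section 3 evaluates the bound, and Section 4 discusses its scope. All proofs are in the Appendix.

## 2. Efficiency bounds for pooled NCC studies

Consider $K$ independent cohorts. Each supplies $n$ matched sets of one case and $m$ controls, with $m$ fixed, and we put $N=nm$. In cohort $k$ the log hazard ratio is $\theta X+\gamma_k'Z$. The scalar $\theta$ is homogeneous, and $\gamma_k\in\mathbb R^q$ is cohort-specific. We omit $k$ when discussing one cohort, and $|\cdot|$ is the Euclidean norm.

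### 2.1 *Model and risks*

Let $a_0,\dots,a_m\in\mathbb R^m$ be the vertices of a regular simplex, scaled so that a uniformly chosen vertex has mean zero and covariance $I_m$. Label the members of set $i$ at random by $0,\dots,m$, and put $Y_i=a_j$ if member $j$ is the case. Define the contrasts
$$x_i=\frac1{m+1}\sum_ja_jX_{ij},\qquad Z_i=\frac1{m+1}\sum_ja_jZ_{ij}',\qquad \mathcal D_i=(x_i,Z_i).$$
Stack them into $Y,x\in\mathbb R^N$ and $Z\in\mathbb R^{N\times q}$, and note that $|Y|^2=N$. Thomas' partial likelihood is
$$P_{\theta,\gamma}(Y=y\mid x,Z)=(m+1)^{-n}\exp\Big\{y\cdot h-\sum_{i=1}^n\Lambda(h_i)\Big\},\qquad h=\theta x+Z\gamma, \tag{2.1}$$
where $\Lambda(z)=\log\{(m+1)^{-1}\sum_j\exp(a_j\cdot z)\}$. We write $E_0$ for expectation over uniform $Y$ with the design held fixed. The parameter space is
$$|\theta|\le L/\sqrt{NK},\qquad |\gamma_k|\le B\quad(k=1,\dots,K). \tag{2.2}$$

We study two experiments.

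*Conditional experiment.* The entries of all designs are drawn once, independently from $N(0,1)$, and are then held fixed. Up to scale, these are the contrasts of independent Gaussian covariates. The labels follow (2.1). Let
$$R_n=NK\inf_{\hat\theta}\ \sup_{(2.2)}E\{(\hat\theta-\theta)^2\mid\text{designs}\}.$$
Probability statements about $R_n$ refer to the draw of the designs.

*Random design experiment.* The matched sets $(\mathcal D_i,Y_i)$ of cohort $k$ are independent, with common law proportional to
$$\exp\{y_i\cdot(\theta x_i+Z_i\gamma_k)\}\,\mathbb F_k(d\mathcal D_i).$$
The unknown law $\mathbb F_k$ is invariant under relabeling the members of a set. Its density with respect to the standard Gaussian law lies between $1-B/n$ and $1+B/n$. Formula (2.1) still holds. Let $R_n^*$ be $NK$ times the unconditional minimax mean squared error over (2.2) and these laws.

When $q$ is fixed and the effects are near zero, the oracle variance is asymptotically $1/(NK)$. Thus $1/R_n$ and $1/R_n^*$, for large $L$, measure efficiency relative to the oracle.

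### 2.2 *The efficiency function and a projected score estimator*

For a uniform vertex $Y_1$ and an independent $G\sim N(0,I_m)$, put
$$M(\lambda)=m^{-1}E\big|Y_1-E(Y_1\mid\sqrt\lambda\,Y_1+G)\big|^2 .$$
Define
$$e_0=1,\qquad e_{t+1}=M(\alpha/e_t),\qquad e(\alpha)=\lim_{t\to\infty}e_t,\qquad \alpha_m=\max_{\lambda>0}\lambda M(\lambda). \tag{2.3}$$

The function $M$ is continuous and decreasing. Hence $e_t$ decreases to the largest solution of $e=M(\alpha/e)$, where $M(\infty)=0$. We have $M(\lambda)<1/(1+\lambda)$ for $\lambda>0$, since the conditional mean is bounded and so differs from the best linear predictor. Also $\int_0^\infty mM(\lambda)\,d\lambda=2\log(m+1)$ (Guo *and others*, 2005), so $\lambda M(\lambda)\to0$ at infinity. It follows that

- $\alpha_m<1$ and $m\alpha_m<2\log(m+1)$;
- $0<e(\alpha_m)\le e(\alpha)<1-\alpha$ for $0<\alpha\le\alpha_m$;
- $e(\alpha)=0$ for $\alpha>\alpha_m$.

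Put $A=Z/\sqrt N$ and $T=A'Y$, the sufficient statistic for $\gamma$. Mixing over $\gamma$ can imitate the part of the score $x\cdot Y$ that is a polynomial in $T$, an idea that goes back to Lindsay (1983). The recursion (2.3) will turn out to measure how well such polynomials reconstruct the case labels.

Let $\Pi_D$ be the orthogonal projection, under $E_0$, on the polynomials in $T$ of degree at most $D$. For cohort $k$ let $S_k=x\cdot(Y-\Pi_DY)$ and $I_k=E_0S_k^2$. The projected score estimator is
$$\hat\theta_D=\sum_kS_k\Big/\sum_kI_k, \tag{2.4}$$
with $0/0=0$.

### 2.3 *Theoretical properties*

**THEOREM 2.1** Let $n\to\infty$ and $q/N\to\alpha\in(0,\infty)$. Fix $\varepsilon,L>0$, and put $\ell=\{e(\alpha)+\varepsilon+\pi^2/L^2\}^{-1}$.

(a. Any number of cohorts) If $B>0$ is fixed, then $P(R_n\ge\ell)\to1$ for every sequence $K=K_n\ge1$.

(b. Many cohorts) There is $\kappa_0=\kappa_0(m,\alpha,\varepsilon)$ with the following property. If $b>0$ is fixed, $B\ge n^{-b}$ and $K\ge n^{\kappa_0(1+b)}$, then $P(R_n\ge\ell)\to1$ and $\liminf R_n^*\ge\ell$.

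(c. Selection) In the setting of (a), let $\theta_1,\dots,\theta_K$ be non-random, with $N\sum_k\theta_k^2\le L^2$. Consider testing that $X$ has no effect against the alternative that its effect in cohort $k$ is $\theta_k$, with $|\gamma_k|\le B$ under both hypotheses. With probability tending to one, the two maximal error probabilities of every test sum to at least $1-\tfrac L2\{e(\alpha)+\varepsilon\}^{1/2}$.

**THEOREM 2.2** Let $q/N\to\alpha\in(0,\alpha_m]$, $B=n^{-b}$ with $b>1/2$, and $K=\lceil n^\kappa\rceil$ with $\kappa>0$. Fix $D\ge1$ with $(D+1)(2b-1)>\kappa$. For all $\varepsilon,L>0$:

(a. Conditional attainment) with probability tending to one,
$$NK\sup_{(2.2)}E\{(\hat\theta_D-\theta)^2\mid\text{designs}\}\le 1/e(\alpha)+\varepsilon;$$

(b. Random design attainment) $\limsup R_n^*\le1/e(\alpha)$.

When $\alpha>\alpha_m$, the lower bound $\ell$ can be made arbitrarily large. For fixed $B$, no estimator is then uniformly $\sqrt{NK}$-consistent in the conditional experiment. By part (c), no effect on the oracle scale can be detected either, whether it is homogeneous or heterogeneous. This holds for three cohorts, or for one, and however small $B$ is.

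For $B=n^{-b}$ with $b>1/2$, the two theorems match. Both risks tend to $1/e(\alpha)\in(1,\infty]$ as first $n$, then $\kappa$, then $L$ tend to infinity.

## 3. Numerical illustration

For one control per case, $\alpha=\lim q/n$ and $M(\lambda)=1-E\tanh(\lambda+\sqrt\lambda\,G)$. The positive part of the efficiency curve is traced by $(\alpha,e)=(\lambda M(\lambda),M(\lambda))$. Table 1 gives rounded values, which play no part in the proofs.

Table 1. *Upper limits on efficiency with one control per case*

| $\lambda$ | $\alpha$ | Parametric limit $1-\alpha$ | New limit $e(\alpha)$ |
|---|---|---|---|
| 0.25 | 0.20 | 0.80 | 0.80 |
| 0.5 | 0.32 | 0.68 | 0.65 |
| 1 | 0.45 | 0.55 | 0.45 |
| 1.5 | 0.48 | 0.52 | 0.32 |
| – | 0.49 | 0.51 | 0 |

The limits nearly agree for small $\alpha$ and separate near $\alpha_1\approx0.48$. For $\alpha$ between this value and $1/2$, the cohort-specific partial likelihood estimate exists with high probability under null effects, and the information matrix is well conditioned. The oracle rate is nevertheless unattainable in the sense of Theorem 2.1.

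## 4. Discussion

In the settings of Theorem 2.1, no choice of penalty, weights or bias correction extends the oracle property uniformly to proportionally many heterogeneous covariates. Additional controls give limited relief. Counting degrees of freedom would allow $m$ heterogeneous covariates per case, whereas the oracle rate is lost before $2\log(m+1)$.

The bound concerns inference that does not rely on an exact model for the covariates. If the design is random and known to be exactly standard Gaussian, then $x\cdot Y/N$ is unbiased for $\theta$ and nothing is lost. Part (b) shows that, with enough cohorts, polynomially small departures from that model remove this advantage. Our random design class allows exchangeable dependence within matched sets. We make no claim for the smaller model in which all controls of a cohort are independent with one common law.

Two questions remain open. We have proved attainment only for $B=n^{-b}$ with $b>1/2$, and the risk for fixed $B$ may be larger than our bound. We have also not determined the slower rate that applies above the threshold.

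## Appendix

Constants $C$ do not depend on $n$ or $K$ and may change from line to line. Dot products of complex vectors are bilinear.

### A.1 *Polynomial decoders*

Let $A$ have independent $N(0,1/N)$ entries. Regard it as $m$ matrices of size $n\times q$, and regard a vector in $\mathbb R^N$ as $m$ vectors in $\mathbb R^n$. Attach i.i.d. *seeds* $\omega_i$ to the matched sets, and other i.i.d. seeds to the columns. The two families have all moments and are independent of each other and of $A$.

A *polynomial vector* is built from the seeds by a fixed finite sequence of coordinatewise polynomial maps and multiplications by the $m$ matrices or their transposes. An *average* is $N^{-1}$ times the sum of the coordinates of such a vector.

**LEMMA A.1** (a) The expectation of a product of averages is a polynomial of bounded degree in finitely many seed moments, and its coefficients converge. Its limit is the product of the individual limits. In particular, each average converges to a constant in every $L^p$.

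(b) Let $F_t$ be polynomial maps into $\mathbb R^m$, with $F_0$ depending on $\omega$ only. Starting from $v^{-1}=0$, define
$$w_i^t=F_t(\omega_i,g_i^{t-1}),\qquad v^t=A'w^t-d_tv^{t-1},\qquad g^t=Av^t-\alpha w^t .$$
Run a second such recursion, marked by tildes, with the same $A$ and seeds. Let $(G^t,\tilde G^t)$ be centered Gaussian and independent of $\omega$, with
$$\operatorname{cov}(G^t)=\frac\alpha mE(F_t\cdot F_t)I_m,\qquad \operatorname{cov}(G^t,\tilde G^t)=\frac\alpha mE(F_t\cdot\tilde F_t)I_m,$$
and likewise for $\tilde G^t$, where $F_t=F_t(\omega,G^{t-1})$. Suppose that $d_t=m^{-1}E\operatorname{div}_gF_t$, and likewise for $\tilde d_t$. Then, for each polynomial $p$,
$$n^{-1}\sum_ip(\omega_i,g_i^t,\tilde g_i^t)\to Ep(\omega,G^t,\tilde G^t).$$

*Proof.* (a) This is the usual moment method. A product of $r$ averages is a linear combination of sums over the labelings of forests with $r$ trees. Edges carry matrix entries and vertices carry seed monomials. Group the labelings according to which vertices share a label.

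A non-zero expectation requires each entry to occur at least twice. For a forest with $E$ edges, the quotient graph therefore has at most $E/2$ edges and at most $E/2+c$ vertices, where $c\le r$ is its number of components. The normalization is $N^{-r-E/2}$. Thus every term converges, and only terms with $c=r$ survive. These factorize over the trees.

(b) For Lipschitz maps $F_t$ and Lipschitz test functions, this is the state evolution theorem of Bayati and Montanari (2011), in its non-separable, matrix-valued form (Berthier *and others*, 2020; Gerbelot and Berthier, 2023). For polynomial maps, clip the arguments at level $H$. The Lipschitz constants grow polynomially in $H$. By (a), the mean squared clipping errors decay faster than any power of $H$, uniformly in $n$. The same is true of the changes in the Gaussian recursion and in $d_t$. Letting $n$ and then $H$ tend to infinity identifies the limiting empirical law, and (a) gives convergence of its moments. ∎

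Now take $\omega_i=Y_i$, uniform and independent of $A$. Starting from $f^0=0$, define
$$v^t=T-A'f^t-d_tv^{t-1},\qquad f_i^{t+1}=\eta_t\{(Av^t+\alpha f^t)_i\}. \tag{A.1}$$
With $w^t=Y-f^t$, this is the recursion of Lemma A.1 for
$$F_0=Y_1,\qquad F_{t+1}(Y_1,g)=Y_1-\eta_t(\alpha Y_1+g).$$
Choose $d_t$ as in the lemma. Put $\hat e_t=m^{-1}E|F_t|^2$ and $\sigma_t^2=\alpha\hat e_t$. Let $\eta_t$ be the least squares polynomial predictor of $Y_1$ from $\alpha Y_1+G^t$. Polynomials are dense in $L^2$ of a finite Gaussian mixture, so we can choose the degree so that $\eta_t$ is within $\delta_0$ of the conditional mean in $L^2$.

Fix $t$ and let $\delta_0\to0$. By induction, $\hat e_t\to e_t$. For each polynomial $p$, the moment $E\{F_{t+1}p(Y_1,G^t)\}$ tends to its *ideal value*, obtained by using the exact conditional mean and $\sigma_t^2=\alpha e_t$. The Jacobian of that conditional mean is the conditional covariance divided by $e_t$. By the symmetry of the simplex, the ideal values therefore satisfy
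$$E\nabla_gF_{t+1}=-(e_{t+1}/e_t)I_m,\qquad d_{t+1}=-e_{t+1}/e_t. \tag{A.2}$$
These quantities are among the convergent moments, by Gaussian integration by parts.

For Theorem 2.1, fix $t$ and $\delta_0$ so that $f=f^t$ satisfies
$$N^{-1}|Y-f(T)|^2\to\hat e\le e(\alpha)+\varepsilon/3\quad\text{in every }L^p. \tag{A.3}$$
The map $f(T)=f(T;Z)$ is a polynomial of bounded degree in $(T,Z)$. It is equivariant under permuting the matched sets and relabeling their members.

### A.2 *Proof of Theorem 2.1(a) and (c)*

Put $s=\sqrt N\theta$. For each cohort we construct a prior on the nuisance parameter that depends on $s$. Let $J_k(s)$ be the Fisher information about $s$ in the resulting mixture. Give $\tau=\sqrt{NK}\theta$ the density $L^{-1}\cos^2\{\pi\tau/(2L)\}$ on $[-L,L]$. The van Trees inequality (Gill and Levit, 1995) bounds the normalized minimax risk below by
$$(\bar J+\pi^2/L^2)^{-1},\qquad \bar J=E_\tau\,K^{-1}\sum_kJ_k(\tau/\sqrt K). \tag{A.4}$$

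The next lemma adapts the Gaussian projection argument of Diaconis and Freedman (1984).

**LEMMA A.2** For each $N$, let $y$ take finitely many values and let $V\in\mathbb R^N$ be a random vector with $|V|\le C\sqrt N$. Let $\tilde V$ be a conditionally independent copy given $y$, and let $V^*$ be an independent copy. Suppose that
$$|V|^2/N\to\chi_1,\qquad V\cdot\tilde V/N\to\chi_2,\qquad V\cdot V^*/N\to\chi_3$$
in probability, with constant limits. Draw $x\sim N(0,I_N)$ and put $S=x\cdot V/\sqrt N$. Let $J(s)$ be the information about $s$ in $y$ when the law of $(y,V)$ is tilted by $\exp(sS)$. Then
$$\sup_{|s|\le L}E_x|J(s)-(\chi_2-\chi_3)|\to0 .$$

*Proof.* With $x$ fixed, put $S_1=E(S\mid y)$, $S_0=ES$, $H(s,y)=E\{\exp(sS)\mid y\}$ and $H(s)=E\exp(sS)$. By bounded convergence, the normalized inner products of $E(V\mid y)$ with itself and with $V$ tend to $\chi_2$. Those involving $EV$ or an independent copy tend to $\chi_3$.

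Expanding the squares and integrating first over $x$ now gives
$$H(s,y)-\exp\{sS_1+s^2(\chi_1-\chi_2)/2\}\to0,\qquad H(s)-\exp\{sS_0+s^2(\chi_1-\chi_3)/2\}\to0$$
in $L^2(x,y)$, uniformly on bounded sets of complex $s$. Cauchy's formula extends this to the derivatives in $s$. By definition,
$$J(s)=E_y\Big[\{\partial_s\log H(s,y)-\partial_s\log H(s)\}^2\,\frac{H(s,y)}{H(s)}\Big].$$
Put $U=S_1-S_0$ and $\chi=\chi_2-\chi_3$. The integrand is $(U-s\chi)^2\exp(sU-s^2\chi/2)+o_P(1)$. It has bounded moments of all orders, because
$$\{\partial_sH(s,y)\}^2/H(s,y)\le E\{S^2\exp(sS)\mid y\},\qquad 1/H(s)\le\exp(-sS_0).$$
For two independent draws of $y$ and the same $x$, the two values of $U$ converge to independent $N(0,\chi)$ variables. Hence $E_xJ(s)\to\chi$ and $E_xJ(s)^2\to\chi^2$ along every convergent sequence of values of $s$. ∎

*Step 1: the prior.* Fix a small $\rho>0$. Given $Z$, let $\nu$ be the law of $(y,u)$, $u\in\mathbb R^q$, with density proportional to
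$$\exp\{\rho\,u\cdot T(y)-\rho|u|^2/2\}.$$
The marginal weight of $y$ is proportional to $\exp(\rho|T|^2/2)$. Given $y$, we have $u=T+\rho^{-1/2}\xi$ with $\xi$ standard Gaussian. Given $u$, the labels follow $P_{0,\gamma}$ with $\gamma=\rho u/\sqrt N$.

Following Stefanski (1989), remove the noise by adding imaginary noise. For a standard Gaussian $\zeta$, put
$$f^\circ(u)=E_\zeta f(u+\mathrm i\rho^{-1/2}\zeta),\qquad V=y-f^\circ(u).$$
The map $f^\circ$ is real. Since $\xi+\mathrm i\zeta$ is circularly symmetric and $f$ is a polynomial,
$$E_\nu(V\mid y)=y-f(T). \tag{A.5}$$

Restrict $\nu$ to $\Omega=\{u:|\gamma|\le B,\ |f^\circ(u)|\le C_1\sqrt N\}$, and tilt it by $\exp(s\,x\cdot V/\sqrt N)$. Under the tilted law, $y$ given $u$ follows exactly $P_{\theta,\gamma}$ with $\theta=s/\sqrt N$. The marginal law of $y$ is therefore a mixture over $|\gamma|\le B$.

*Step 2: a change of measure.* Put $\Xi(Z)=(1-\rho)^{q/2}E_0\exp(\rho|T|^2/2)$, so that $E\Xi=1$. For two label vectors $y^1,y^2$, put
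$$\Gamma=y^1\cdot y^2/N,\qquad \Sigma=\{y^1(y^1)'+y^2(y^2)'\}/N.$$
Draw $y^1,y^2$ independently from $\nu$ given $Z$, and weight the joint law by $\Xi^2$. Gaussian integration shows that this measure can also be generated as follows. Draw $y^1,y^2$ uniformly, draw an independent standard Gaussian matrix $Z_0$, set $Z=(I-\rho\Sigma)^{-1/2}Z_0$, and apply the weight
$$W=\{1-\rho^2\Gamma^2/(1-\rho)^2\}^{-q/2}\le\exp(C\rho^2N\Gamma^2).$$
Write $E_\rho$ for expectation under this second scheme without the weight.

Under $E_\rho$, the variable $\sqrt N\Gamma$ is sub-Gaussian. For small $\rho$ we obtain $E_\rho W^2\le C$ and $\operatorname{var}\Xi=E_\rho W-1\le C\rho^2$, with $C$ independent of $\rho$. Hence $P(\Xi<1/2)\le C\rho^2$. For any non-negative function $Q$ of the design, the two label vectors and independent Gaussian noises,
$$E\{1(\Xi\ge1/2)\,E_{\nu\otimes\nu}Q\}\le4E_\rho(WQ)\le C(E_\rho Q^2)^{1/2}. \tag{A.6}$$

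*Step 3: the inner products.* A power series expansion gives
$$(I-\rho\Sigma)^{-1/2}=I+N^{-1}\sum_{j,l\le2}c_{jl}\,y^j(y^l)',$$
where the $c_{jl}$ are continuous in $\Gamma$ and $|c_{jl}|\le C\rho$. Substitute this into (A.1). The three normalized inner products of Lemma A.2, and also $|\gamma|^2$, become polynomials in the $c_{jl}$ and in averages of polynomial vectors built from $Z_0$, integrated over independent copies of $\zeta$.

Since $\Gamma\to0$, Lemma A.1(a) shows that all four converge to constants in $L^2(E_\rho)$. The limit of $|\gamma|^2$ is $O(\rho)$. By (A.5), $\chi_2$ is the limit of $|y-f(T)|^2/N$. This is a fixed polynomial in the limits of the $c_{jl}$, and it equals $\hat e$ when they vanish. Hence $\chi_2=\hat e+O(\rho)$.

By (A.6) and Markov's inequality, there is a set of matrices $Z$, of probability at least $1-C\rho^2-o(1)$, on which the four limits hold uniformly in mean under $\nu$. In particular $\chi_3=\lim|E_\nu V|^2/N\ge0$.

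Take $\rho$ so small that $\chi_2\le e(\alpha)+2\varepsilon/3$ and $\lim|\gamma|^2<B^2$, and take $C_1=2+\sqrt{\chi_1}$. Then $\nu(\Omega)\to1$ uniformly on this set. The restriction to $\Omega$ preserves the limits in probability, so Lemma A.2 applies. For the remaining matrices use $\gamma=0$, which gives $J(s)\le m|x|^2/N$. Altogether,
$$\sup_{|s|\le L}E\{J(s)-e(\alpha)-2\varepsilon/3\}_+\le C\rho^2+o(1). \tag{A.7}$$

*Step 4: conclusion.* By convexity, the bound (A.7) also holds for $\bar J$. Thus (A.4) gives $\limsup P(R_n<\ell)\le C\rho^2/\varepsilon$. Letting $\rho\to0$ proves (a).

For (c), put $s_k=\sqrt N\theta_k$ and join the two mixtures by the path $(rs_1,\dots,rs_K)$, $0\le r\le1$. Their total variation distance is at most
$$\tfrac12\Big\{\int_0^1\sum_ks_k^2J_k(rs_k)\,dr\Big\}^{1/2}.$$
Since $\sum_ks_k^2\le L^2$, the same use of (A.7) proves (c). ∎

### A.3 *Proof of Theorem 2.1(b)*

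We begin with the random design. Let $\mathcal L_{s,\vartheta}$ be the likelihood ratio of one cohort, with $\vartheta=(\gamma,\mathbb F)$, relative to zero effects and Gaussian covariates. Norms and expectations refer to this reference law. Exponents $C$ in this subsection depend only on $m$, $\alpha$ and $f$.

The function $Q=x\cdot f(T;Z)/\sqrt N$ is a sum of at most $n^C$ monomials in $T$ and the design. They have bounded degree and coefficients at most $n^C$. For fixed $T$, the function is invariant under permuting the sets and relabeling their members. Averaging over these symmetries expresses $Q$ as a combination, with the same bounds, of terms
$$T^\beta\sum_{i_1,\dots,i_r\ \mathrm{distinct}}p_1(\mathcal D_{i_1})\cdots p_r(\mathcal D_{i_r}). \tag{A.8}$$
Here $\beta$ is a multi-index and each $p_j$ is invariant under relabeling.

Set $p_j$ to zero whenever an entry of its argument exceeds $n$ in absolute value. This changes $Q$ by an exponentially small amount in $L^4$ and makes $|p_j|\le n^C$. The term (A.8) is the derivative $\partial_v^\beta\partial_{z_1}\cdots\partial_{z_r}$, at zero, of
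$$U(v,z)=\exp(v\cdot T)\prod_{i=1}^n\Big\{1+\sum_jz_jp_j(\mathcal D_i)\Big\}.$$

Put $\delta=n^{-b-C_2}$ with $C_2$ sufficiently large, and let $|v|+|z|\le C\delta$. Then $EU\le2$, and $U/EU=\mathcal L_{0,\vartheta}$ for an admissible $\vartheta$. Derivatives of $U$ of bounded order have $L^4$ norm at most $n^C$. Replace each derivative at zero by a forward difference with step $\delta$, and then subtract a multiple of the point mass at the reference parameter. This gives a finitely supported signed measure $\sigma$ with total mass zero and
$$\|\sigma\|\le n^C\delta^{-C},\qquad \Big\|\int\mathcal L_{0,\vartheta}\,d\sigma-(Q-EQ)\Big\|_4\le n^C\delta,$$
where $\|\sigma\|$ is the total mass of $|\sigma|$.

Use the prior $\pi_s=|\sigma|/\|\sigma\|-s\sigma$, or the reference point if $\sigma=0$. It is a probability measure when $|s|\,\|\sigma\|\le1$. On its support,
$$\|\mathcal L_{s,\vartheta}^{\pm1}-1\|_4+\|\partial_s\mathcal L_{s,\vartheta}-x\cdot Y/\sqrt N\|_4\le n^C(\delta+|s|).$$
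Indeed, the exponent $Y\cdot h$ is Gaussian with variance $s^2+|v|^2$, and the product factor is uniformly $1+O(n^C\delta)$.

Let $\mathcal M_s=\int\mathcal L_{s,\vartheta}\,d\pi_s$. Then
$$\partial_s\mathcal M_s=\int\partial_s\mathcal L_{s,\vartheta}\,d\pi_s-\int\mathcal L_{s,\vartheta}\,d\sigma,\qquad \mathcal M_s^{-1}\le\int\mathcal L_{s,\vartheta}^{-1}\,d\pi_s .$$
Hölder's inequality yields
$$J(s)=E\frac{(\partial_s\mathcal M_s)^2}{\mathcal M_s}\le N^{-1}E[x\cdot\{Y-f(T)\}]^2+n^C\{\delta+|s|(1+\|\sigma\|)\}. \tag{A.9}$$
Only $|s|\le L/\sqrt K$ enters (A.4). Choose first $C_2$ and then $\kappa_0$ large. The prior is then valid, and the last term of (A.9) tends to zero. The first term tends to $\hat e$ by (A.3). This proves the claim for $R_n^*$.

In the conditional experiment, treat the design as part of the coefficients of $Q$ and take differences in $v$ only. When $\|Z\|+|x|\le C\sqrt N$, these coefficients are at most $n^C$. Moreover $Y\cdot h$ is sub-Gaussian with parameter $C|h|$. Thus (A.9) holds with $E_0$ in place of $E$.

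Across cohorts, the first terms of (A.9) are i.i.d., with mean tending to $\hat e$ and bounded second moment. For the exceptional designs take $\gamma=0$; their expected contribution to $\bar J$ tends to zero. Hence $\bar J\le\hat e+o_P(1)$, and (A.4) completes the proof. ∎

### A.4 *Proof of Theorem 2.2*

The main task is to show that, for every fixed $D$,
$$\liminf N^{-1}E|Y-\Pi_DY|^2\ge e(\alpha). \tag{A.10}$$
We show that the residual of (A.1) is nearly orthogonal to the range of $\Pi_D$, and that it can be corrected to be exactly orthogonal.

For a function $\psi(Y)$, expand its mean under $\theta=0$, $\gamma=v/\sqrt N$ as
$$E_0\{\psi\exp(v\cdot T)\}/E_0\exp(v\cdot T)=\sum_{j\ge0}\Psi_j(v),$$
with $\Psi_j$ homogeneous of degree $j$. Let $\|\Psi_j\|$ be the Frobenius norm of its symmetric coefficient tensor. For vector-valued $\psi$, squared norms are summed over the coordinates. Note that $\Pi_D\psi=0$ exactly when $\Psi_0,\dots,\Psi_D$ vanish.

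**LEMMA A.3** Let $\alpha<1$ and fix $D$. With probability tending to one, the design has the following property. For every $\psi$ there is a function $\Delta(Y)$ with $\Pi_D(\psi-\Delta)=0$ and
$$E_0|\Delta|^2\le C\sum_{j\le D}\|\Psi_j\|^2,\qquad C=C(m,\alpha,D).$$

*Proof.* It suffices to treat scalar $\psi$. The singular values of a standard Gaussian $N'\times q$ matrix lie within $\sqrt q+r$ of $\sqrt{N'}$ with probability at least $1-2\exp(-r^2/2)$ (Davidson and Szarek, 2001). By a union bound, we may assume that $\|A\|\le3$, and that deleting any $D$ or fewer matched sets leaves the least singular value of $A$ above $c=(1-\sqrt\alpha)/2$.

For a tensor $U$ of order $j\le D$, keep only the entries of $A^{\otimes j}U$ whose indices belong to distinct matched sets. Summing over one index at a time shows that these entries have norm at least $c^j\|U\|$. By duality, there is a tensor $Q$ supported on such indices with
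$$Q[(Av)^{\otimes j}]=\Psi_j(v),\qquad\|Q\|\le c^{-j}\|\Psi_j\|.$$

The function $\Delta_j=Q[Y^{\otimes j}]$ satisfies $E_0\Delta_j^2\le j!\|Q\|^2$. By independence of the sets, its mean at $v$ is $Q[\{\nabla\Lambda(Av)\}^{\otimes j}]$, where $\nabla\Lambda$ acts set by set. Since $\nabla\Lambda(z)=z+O(|z|^2)$, this mean has no terms of degree below $j$, and its term of degree $j$ is $\Psi_j$.

The Taylor term of degree $l$ of $\nabla\Lambda(Av)$ is a linear map of bounded operator norm applied to $v^{\otimes l}$. The remaining terms of the mean, up to degree $D$, therefore have norm at most $C\|Q\|$. Subtract $\Delta_j$ from $\psi$ successively for $j=0,\dots,D$, updating the coefficients each time. ∎

**LEMMA A.4** Let $0<\alpha\le\alpha_m$, and fix $D$ and $\varepsilon>0$. One can choose $t$ and $\delta_0$ so that $\psi=Y-f^t(T)$ satisfies
$$\limsup N^{-1}\sum_{j\le D}E\|\Psi_j\|^2\le\varepsilon,$$
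and so that the limits of $|\psi|^2/N$ and $\psi\cdot Y/N$ are within $\varepsilon$ of $e(\alpha)$.

*Proof.* The last two limits both equal $\hat e_t$, because the $\eta$'s are least squares predictors. It remains to bound the coefficients.

*Step 1: a generating function.* Suppose that $v=\sqrt N(c_1,c_2,0,\dots,0)$ with $c\in\mathbb C^2$. Then $h=Av$ depends only on the first two columns of $Z$. Include these columns in the seeds, together with two labels $Y_i$ and $\tilde Y_i$. Weight the uniform law of these labels by
$$\exp\{\tau Y_i\cdot h_i-\Lambda(\tau h_i)\}\,\exp\{\tilde\tau\tilde Y_i\cdot\bar h_i-\Lambda(\tilde\tau\bar h_i)\}. \tag{A.11}$$
We read (A.11) as a formal power series, so that all seed moments are formal power series. Its total mass is one. Under this weighting, the coefficient of $(\tau\tilde\tau)^j$ in $N^{-1}E\{\psi(Y)\cdot\psi(\tilde Y)\}$ is $N^{-1}E|\Psi_j(v)|^2$. By Lemma A.1(a), this is a polynomial in $(c,\bar c)$ with convergent coefficients.

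For a standard circular Gaussian vector $v\in\mathbb C^q$, we have $E_v|\Psi_j(v)|^2=j!\|\Psi_j\|^2$. The recursion (A.1) and the law of $Z$ are invariant under real rotations of $\mathbb R^q$. Such a rotation brings this $v$ to the form above, with $c\to\sqrt{\alpha/2}\,(1,\mathrm i)$ in every $L^p$.

By homogeneity we may therefore take $c=(1,\mathrm i)/\sqrt2$, so that $h_i$ is standard circular Gaussian. Rotating the first two coordinates multiplies $v$ by a phase, so only equal powers of $\tau$ and $\tilde\tau$ occur. Set $\tilde\tau=\tau$, and let $r_t(\tau)$ be the coefficientwise limit of $N^{-1}E(w^t\cdot\tilde w^t)$. We have shown that
$$\lim N^{-1}j!\,E\|\Psi_j\|^2=\alpha^j\,[\tau^{2j}]\,r_t(\tau), \tag{A.12}$$
where $[\tau^{2j}]$ extracts the coefficient.

*Step 2: its recursion.* The first two columns of $A$ contribute $\mu_th+\mu_t^*\bar h$ to $Av^t$, where
$$\mu_t=N^{-1}\bar h\cdot w^t-d_t\mu_{t-1},\qquad\mu_t^*=N^{-1}h\cdot w^t-d_t\mu^*_{t-1},\qquad \mu_{-1}=\mu_{-1}^*=0.$$
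By Lemma A.1(a), these scalars may be replaced by their limits. We obtain a recursion of the form in Lemma A.1(b), driven by the other $q-2$ columns, with maps $F_{t+1}(Y_i,g+\mu_th_i+\mu_t^*\bar h_i)$.

Lemma A.1(b) remains valid for the formal law (A.11). To see this, evaluate Gaussian expectations by Wick's formula. The prescribed $d_t$, the limiting scalars and both sides of the conclusion are then polynomials in finitely many seed moments. The two sides agree for all probability laws on the Euclidean seed space, whose moment vectors have non-empty interior. Hence they agree identically.

We must check that the $d_t$ in (A.1) are the ones prescribed under (A.11). Any polynomial in $h_i$ that does not involve $\bar h_i$ has mean equal to its value at zero. By induction, $\mu_t^*=0$, and $d_t$ and $\sigma_t^2$ keep their values at $\tau=0$. The second recursion is the complex conjugate of the first.

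Write $h$ for a single $h_i$, and define the power series
$$\Phi_t(z,u)=E\Big[F_{t+1}(Y_1,G^t)\exp\Big\{z\cdot Y_1-\Lambda(z)+\frac{u\cdot G^t}{\sigma_t^2}-\frac{u\cdot u}{2\sigma_t^2}\Big\}\Big],$$
where $Y_1$ is uniform. The cross-covariance of the two Gaussian fields is $\alpha r_tI_m$. Wick's formula gives $\mu_0=\tau$, $r_0=m^{-1}E|\nabla\Lambda(\tau h)|^2$ and
$$\mu_{t+1}=m^{-1}E\{\bar h\cdot\Phi_t(\tau h,\mu_th)\}-d_{t+1}\mu_t, \tag{A.13}$$
$$r_{t+1}=\frac1m\sum_{l\ge0}\frac{(\alpha r_t)^l}{l!}\,E\big\|\nabla_u^l\Phi_t(\tau h,\mu_th)\big\|^2. \tag{A.14}$$

Each $\mu_t$ is a constant multiple of $\tau$. Also $r_t(0)=0$, because $EF_t=0$. The coefficients of $r_t$ up to order $2D$ thus depend continuously on finitely many of the moments considered in Section A.1. As $\delta_0\to0$, they tend to the coefficients generated by (A.13) and (A.14) with the ideal values.

*Step 3: contraction.* With the ideal values, $\sigma_t^2=\alpha e_t$. At $u=e_tz$, the random part of the exponent in $\Phi_t$ is $z\cdot(\alpha Y_1+G^t)/\alpha$. The ideal $F_{t+1}$ has conditional mean zero given $\alpha Y_1+G^t$. Therefore
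$$\Phi_t(z,e_tz)=0 .$$
This is the cancellation behind the conditional score of Stefanski and Carroll (1987).

By (A.2) and (A.13), $\mu_t=e_t\tau$ for all $t$. The term $l=0$ of (A.14) vanishes, and
$$r_{t+1}=\alpha(e_{t+1}/e_t)^2\,r_t+\tau^2r_t\,U_t+r_t^2\,V_t .$$
Here $U_t$ and $V_t$ are power series in $(\tau^2,r_t)$. Each of their coefficients is bounded in $t$, since $e_t\ge e(\alpha)>0$.

At each step, the coefficient of $\tau^{2j}$ in $r_t$ is thus multiplied by at most $\alpha<1$. It is then changed by a polynomial in the lower coefficients that has bounded coefficients and no constant term. By induction on $j$, each coefficient tends to zero as $t\to\infty$. Choose $t$ large and then $\delta_0$ small, and apply (A.12). ∎

*Proof of (A.10).* Take $\psi$ from Lemma A.4 and $\Delta$ from Lemma A.3. On the event of Lemma A.3,
$$E_0|Y-\Pi_DY|^2\ge2E_0\{(\psi-\Delta)\cdot Y\}-E_0|\psi-\Delta|^2 .$$
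Average over this event. Its complement is negligible by the moment bounds of Lemma A.1. The lower limit in (A.10) is therefore at least $e(\alpha)-C\sqrt\varepsilon$ for $\varepsilon\le1$, with $C=C(m,\alpha,D)$. Let $\varepsilon\to0$.

*Proof of part (a).* We have $EI_k=E|Y-\Pi_DY|^2$ and $0\le I_k\le|x_k|^2$. By (A.10) and Chebyshev's inequality,
$$(NK)^{-1}\sum_kI_k\ge e(\alpha)-o_P(1). \tag{A.15}$$
Since $K$ is polynomial in $n$, with probability tending to one all cohorts satisfy $\|Z\|\le3\sqrt N$ and $|x|^2\le2N$. On this event, uniformly over (2.2), $|Z\gamma|\le Cn^{1/2-b}$ and $|h|=o(1)$.

The statistic $S_k$ has degree at most $D$ in the independent labels. Hypercontractivity (O'Donnell, 2014, Chapter 10) gives $\|S_k\|_4\le C\|S_k\|_2\le C\sqrt N$ under $E_0$. Also $\|Y\cdot h\|_p\le C\sqrt p\,|h|$, so the likelihood ratio in (2.1) is within $C|h|$ of one in $L^2$. Consequently, uniformly over (2.2),
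$$\operatorname{var}_{\theta,\gamma}S_k=I_k+o(N),\qquad\partial_\theta E_{\theta,\gamma}S_k=\operatorname{cov}_{\theta,\gamma}(S_k,x\cdot Y)=I_k+o(N).$$

The statistic $S_k$ is orthogonal to $(Y\cdot Z\gamma)^j$ for $j\le D$, and $E_0\exp(Y\cdot Z\gamma)\ge1$. Hence
$$|E_{0,\gamma}S_k|\le\|S_k\|_2\sum_{j>D}\frac{(C\sqrt j\,|Z\gamma|)^j}{j!}\le C\sqrt N\,n^{-(D+1)(b-1/2)}=o(\sqrt{N/K}).$$
Thus $\hat\theta_D$ has bias $o\{(NK)^{-1/2}\}$ and variance $\{1+o(1)\}/\sum_kI_k$, uniformly over (2.2). Together with (A.15), this proves (a).

*Proof of part (b).* In the random design experiment, the density of a cohort's design relative to the Gaussian law tends to one in $L^2$, uniformly over the parameters. This follows from $(1\pm B/n)^n\to1$ and $N(\theta^2+|\gamma|^2)\to0$. By the Cauchy–Schwarz inequality, $EI_k/N$ changes by $o(1)$, its second moment stays bounded, and the exceptional designs remain exponentially unlikely. The events used for (a) therefore still have probability tending to one, uniformly.

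Project $\hat\theta_D$ on the interval for $\theta$ in (2.2). This does not increase the loss, and it bounds the normalized loss by $4L^2$ on the exceptional event. Part (b) follows. ∎
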